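# Approximating Anchored Biclique and Bundled Cut Problems: A Square-Root Threshold in Fixed-Parameter Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

Hochbaum approximated monotone integer programs in which a slack variable occurs up to $p$ times by charging each occurrence separately and computing one minimum cut. The resulting cost is at most $p\cdot\mathrm{OPT}$. Her algorithm for edge biclique deletion without the independence requirement applies this method, with $p=2$, to the *anchored* problem, where one node of each side is prescribed. We determine how much of this guarantee can be saved in time $f(\mathrm{OPT})\,n^{O(1)}$, for the anchored problem and for the underlying cut problem with any fixed $p\ge2$, when the weights are nonnegative integers. For every $0<\varepsilon<1/2$, cost $p\cdot\mathrm{OPT}-\mathrm{OPT}^{1/2-\varepsilon}$ is attainable. Assuming Gap-ETH, cost $p\cdot\mathrm{OPT}-\mathrm{OPT}^{1/2+\varepsilon}$ is not. For polynomial time algorithms the lower bound needs only ETH, and the ratio $p-(\log n)^{-c}$ is NP-hard for every constant $c$. The anchored problem is thus harder to approximate than vertex cover, unless P = NP. The lower bounds do not cover the undirected problem without anchors.

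*Key Words:* biclique; edge deletion; bundled cut; hardness of approximation; parameterized approximation; monotone constraints

## 1. INTRODUCTION

Hochbaum [Hoc98] gave 2-approximation algorithms for several clique and biclique deletion problems. One of her tools, Corollary 2.1(i) of that paper, concerns programs that would be solvable by a minimum cut if each slack variable occurred only once. If a slack variable occurs up to $p$ times, its occurrences are treated as distinct variables, and a factor of $p$ is lost. We ask how much of this loss an algorithm can recover, and study two problems.

- *Anchored edge biclique.* The input is a graph $G=(V,E)$ with edge weights and an edge $\{s,t\}$. We seek a partition $V=A\cup B\cup D$ with $s\in A$ and $t\in B$ in which every node of $A$ is adjacent to every node of $B$. The cost is the weight of the edges that have an end in $D$. Edges inside $A$ or $B$ remain. This is the problem $\mathrm{EB}^{(2)}_{s,t}$ of [Hoc98, Section 5.2].
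- *Bundled cut.* The input is a directed network with source $s$ and sink $t$. Some arcs cannot be cut. The others are partitioned into weighted *bundles* of at most $p$ arcs. We seek an $s,t$ cut minimizing the weight of the bundles that it meets.

The first problem is a special case of the second with $p=2$. Our lower bounds are as follows.

THEOREM 1.1. *Fix $p\ge2$, $c>0$, and $0<\varepsilon<1/2$. The following hold for bundled cut with unit weights and, with $p=2$, for anchored edge biclique with weights in $\{0,1\}$.*

(i) *Unless P = NP, no polynomial time algorithm has ratio $p-(\log n)^{-c}$.*

(ii) *Assuming ETH, no polynomial time algorithm guarantees cost at most $p\cdot\mathrm{OPT}-\mathrm{OPT}^{1/2+\varepsilon}$.*

(iii) *Assuming Gap-ETH, no algorithm gives the guarantee in* (ii) *in time $f(\mathrm{OPT})\,n^{O(1)}$, for any computable $f$.*

The exponent $1/2$ in (iii) cannot be lowered, for any $p$.

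THEOREM 1.2. *Fix $p\ge2$ and $0<\varepsilon<1/2$. For bundled cut with nonnegative integer weights, a solution of cost at most $p\cdot\mathrm{OPT}-\mathrm{OPT}^{1/2-\varepsilon}$ can be found deterministically in time $2^{O(\mathrm{OPT}^5)}n^{O(1)}$, where the constants depend on $p$ and $\varepsilon$. The same holds, with $p=2$, for anchored edge biclique.*

The previous lower bound for the weighted biclique problems comes from vertex cover, through the construction in [Hoc98, Lemma 4.1]. It excludes constant ratios below 2, under the Unique Games Conjecture by [KR08] and under P ≠ NP by the recent preprint [OAI26]. That route cannot yield (i) or (iii), since vertex cover has a $(2-\Omega(1/\sqrt{\log n}))$-approximation [Kar09] and is fixed-parameter tractable. On the algorithmic side, Bar-Yehuda and Rawitz [BR02] accelerated several of Hochbaum's algorithms and extended them to more than two sides, with ratios of 2 or more.

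Bundled cut is also known as label cut with bounded label frequency [ZF16]. Marx and Razgon [MR09] showed that the exact problem is W[1]-hard for $p=2$. Our hard instances are series-parallel networks of the kind used to prove such results. We account exactly for what a cut saves in them, and then apply the gap theorems of Dinur and Steurer [DS14] and of Dinur and Manurangsi [DM18].

Most of the new work lies in showing that these instances are essentially the worst ones. We prove that a system of monotone two-variable constraints is a union of few systems whose constraint graphs are trees. We then show that, out of any $r$ disjoint pairs of nodes of a tree, almost $\sqrt r$ can be added as edges while the treewidth stays bounded.

Section 2 gives the formulation and the results that we use. Section 3 proves the lower bounds, and Section 4 presents the algorithm. Section 5 shows that the other NP-hard formulations of [Hoc98] behave like vertex cover.

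### Notation

The size of an instance is $n$ and its optimal cost is OPT. Weights are nonnegative integers, instances are assumed feasible, and parallel arcs are allowed. We write $[q]=\{1,\dots,q\}$, and $N(v)$ for the set of neighbors of $v$. Logarithms are binary.

ETH asserts that, for some $\delta>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Gap-ETH asserts the same for distinguishing satisfiable formulas with $O(\nu)$ clauses from those in which every assignment violates some fixed fraction of the clauses.

## 2. THE FORMULATION AND THE TOOLS

Let $c_e$ be the weight of bundle $e$, and call an arc *hard* if it cannot be cut. The bundled cut problem is

$$
(\mathsf{BC}_p)\qquad
\begin{array}{lll}
\text{Min} & \sum_e c_ez_e\\
\text{subject to} & x_u-x_v\le z_e & \text{for each arc }(u,v)\text{ of bundle }e\\
& x_u-x_v\le 0 & \text{for each hard arc }(u,v)\\
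& x_s=1,\quad x_t=0\\
& x_v,\ z_e\ \text{binary.}
\end{array}
$$

A solution is determined by its source set $S=\{v:x_v=1\}$. Giving every arc of bundle $e$ capacity $c_e$ and taking a minimum cut yields Hochbaum's $p$-approximation.

We also use the word *cut* for a set $Z$ of arcs that meets every $s,t$ path. If $Z$ has no hard arc, the nodes reachable from $s$ without using $Z$ form a source set. Its cost is at most the weight of the bundles that meet $Z$.

LEMMA 2.1 ([Hoc98], in network form). *Anchored edge biclique is a special case of $(\mathsf{BC}_2)$.*

*Proof.* A set $D\subseteq V\setminus\{s,t\}$ is the deleted set of a solution exactly when it separates $s$ from $t$ in the complement $H$ of $G$. Split each $v\ne s,t$ into $v^-$ and $v^+$, and put $s^\pm=s$ and $t^\pm=t$. Each edge $\{u,v\}$ of $H$ gives hard arcs $(u^+,v^-)$ and $(v^+,u^-)$. Each edge of $G$ gives a bundle of the same weight, with an arc $(v^-,v^+)$ for each of its ends $v\ne s,t$.

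A feasible source set $S$ gives the separator $D=\{v:v^-\in S,\ v^+\notin S\}$. A solution $(A,B,D)$ gives the source set $\{v^\pm:v\in A\}\cup\{v^-:v\in D\}$. Both maps preserve cost. ∎

A *binary constraint system* $\Gamma$ has variables with a common finite alphabet and a list of constraints, each on two distinct variables. Let $\mathrm{sat}(\Gamma)$ be the largest number of constraints satisfied by one assignment, and let $\mathrm{val}(\Gamma)$ be the corresponding fraction.

THEOREM 2.2 ([DS14, Corollary 1.4]). *For every $c>0$, given a binary constraint system of size $n$ with a bipartite constraint graph, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log n)^{-c}$.*

THEOREM 2.3 ([DM18]). *Consider systems with $\kappa$ variables and one constraint on each pair of variables. Assuming ETH, no polynomial time algorithm distinguishes $\mathrm{val}=1$ from $\mathrm{val}<2^{(\log\kappa)^{3/4}}/\kappa$. Assuming Gap-ETH, no algorithm does so in time $g(\kappa)\,n^{O(1)}$, for any $g$.*

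THEOREM 2.4 (Flow augmentation [KKPW]). *Given a directed network with source $s$ and sink $t$, and an integer $\ell$, one can compute deterministically, in time $2^{O(\ell^4\log\ell)}n^{O(1)}$, a family of sets of new arcs with the following property. For every inclusion-minimal cut $Z$ with $|Z|\le\ell$, adding some set of the family makes $Z$ a cut of minimum cardinality in the enlarged network.*

The new arcs may be regarded as uncuttable, and we add each in $\ell+1$ parallel copies. We also use the fact that a binary constraint system of bounded treewidth can be solved in polynomial time [Fre90].

## 3. THE LOWER BOUNDS

### 3.1. *The Network*

Let $\Gamma$ have alphabet $[L]$. A *block* consists of $p$ distinct variables together with one constraint of $\Gamma$ on each pair of them. Suppose we are given $m$ blocks, no two of which share a constraint. Variables that belong to no block are ignored.

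For each variable $v$, create a chain of nodes $v_0,v_1,\dots,v_L$. All chains share $v_0$ as the source and $v_L$ as the sink. For each block $b$ containing $v$ and each $a\in[L]$, add a path $Q(b,v,a)$ from $v_{a-1}$ to $v_a$ with new inner nodes. This path has one arc $(b,v,\beta)$ for each assignment $\beta$ to the variables of $b$ with $\beta(v)=a$.

If $\beta$ satisfies all constraints of $b$, then the $p$ arcs $(b,v,\beta)$, $v\in b$, form one bundle. Every other arc is a bundle by itself. All weights are 1. The network has $pmL^p$ arcs.

LEMMA 3.1. *The optimum of this instance satisfies*

$$\max\{m,\ pm-\mathrm{sat}(\Gamma)\}\le\mathrm{OPT}\le pm.$$

*If $\Gamma$ is satisfiable, then $\mathrm{OPT}=m$.*

*Proof.* The chains are in parallel. Each consists of $L$ segments in series, and each segment consists of parallel paths. Hence an arc set $Z$ is a cut if and only if there is an assignment $\alpha$ such that

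$$Z\text{ meets }Q(b,v,\alpha(v))\quad\text{for every block }b\text{ and every }v\in b.\tag{1}$$

The same characterization holds when directions are ignored.

Given any $\alpha$, the $pm$ arcs $(b,v,\alpha|_b)$ satisfy (1). If $\alpha$ satisfies $\Gamma$, they form $m$ bundles.

Conversely, let $Z$ and $\alpha$ satisfy (1). For each block $b$, choose one arc of $Z$ on each of its $p$ paths in (1). Suppose the arcs chosen for $u$ and $v$ lie in one bundle. Then they carry the same satisfying assignment $\beta$, with $\beta(u)=\alpha(u)$ and $\beta(v)=\alpha(v)$. So $\alpha$ satisfies the constraint of $b$ on $u,v$.

Thus, if $\alpha$ satisfies $\sigma_b$ constraints of $b$, the chosen arcs meet at least $\max\{1,p-\sigma_b\}$ bundles. Different blocks have different bundles and different constraints. Summing over the blocks proves the lower bound. ∎

### 3.2. *The Biclique Instance*

LEMMA 3.2. *For $p=2$, the network can be converted in polynomial time into an anchored edge biclique instance with weights in $\{0,1\}$ and the same optimum.*

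*Proof.* Call the nodes of the network *junctions*. Form an undirected graph $H$ by subdividing every arc with a new node, called a *link*. Attach a new leaf $s$ to the source and a new leaf $t$ to the sink. Add $2m$ isolated nodes, called *dummies*. Let $G$ be the complement of $H$.

The following pairs are edges of $G$ and receive weight 1:

- the two links of each bundle of size two;
- the link of each bundle of size one, paired with the first dummy;
- each junction paired with each dummy.

All other edges receive weight 0.

A set of links separates $s$ from $t$ in $H$ exactly when its arcs satisfy (1) for some $\alpha$. Its cost is the number of bundles met. Deleting a junction costs at least $2m$, which by Lemma 3.1 is at least the optimum of the network. Deleting a dummy does not help to separate $s$ from $t$. The two optima are therefore equal. ∎

*Remark* 3.1. The objective of the program printed in [Hoc98, Section 5.2] includes only the edges between $N(s)$ and $N(t)$. Every edge of positive weight above is of this kind, so the lower bounds also apply to that program as printed.

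### 3.3. *Proof of Theorem* 1.1

By Lemma 3.2 it suffices to treat the networks of Section 3.1.

*Parts* (ii) *and* (iii). Let $\Gamma$ be as in Theorem 2.3. Choose greedily a maximal family of blocks that share no constraint. The uncovered pairs of variables form a graph with no $p$-clique. By Turán's theorem, at least $\kappa^2/(2(p-1))-\kappa/2$ pairs are covered, so $m=\Theta(\kappa^2)$.

If $\Gamma$ is satisfiable, then $\mathrm{OPT}=m$, and the supposed algorithm returns cost at most $pm-m^{1/2+\varepsilon}$. In the other case $\mathrm{sat}(\Gamma)\le\kappa\,2^{(\log\kappa)^{3/4}}$. This is less than $m^{1/2+\varepsilon}$ once $\kappa$ exceeds a constant, and then Lemma 3.1 shows that no solution is that cheap. Instances with bounded $\kappa$ are solved by enumeration. This proves (ii).

For (iii), stop the algorithm after the $f(m)\,n^{O(1)}$ steps it is allowed when $\mathrm{OPT}=m$. Accept only if it has returned a solution of the required cost. Since $m\le\kappa^2$, this contradicts the second part of Theorem 2.3.

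*Part* (i). Let $\Gamma_0$ be an instance of size $n_0$ from Theorem 2.2, with value either 1 or at most $\delta=(\log n_0)^{-c-1}$. We build $\Gamma$ with one block for every tuple $(e_{ij})_{1\le i<j\le p}$ of constraints of $\Gamma_0$.

The $i$th variable of this block is named $(i,(y_{ij})_{j\ne i})$. Here $y_{ij}$ is the left variable of $e_{ij}$ if $i<j$, and the right variable of $e_{ji}$ if $j<i$. Variables with the same name are identified. The value of a variable lists a value for each of its $p-1$ entries. For $i<j$, the block has its own constraint requiring the values listed for $y_{ij}$ and $y_{ji}$ to satisfy $e_{ij}$.

If $\Gamma_0$ is satisfiable, so is $\Gamma$. Otherwise, fix an assignment of $\Gamma$, a pair $i<j$, and all entries of the tuple except $e_{ij}$. The $i$th variable now depends only on the left variable of $e_{ij}$, and the $j$th only on its right variable. Their values define an assignment of $\Gamma_0$, which satisfies at most a fraction $\delta$ of the choices of $e_{ij}$. Therefore $\mathrm{sat}(\Gamma)\le\binom p2\delta m$.

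By Lemma 3.1 it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}\ge(p-\binom p2\delta)m$. The final instance has size $n=n_0^{O(1)}$, so $\binom p2\delta<(\log n)^{-c}$ for large $n_0$. ∎

*Remark* 3.2. Anchors are unnecessary for directed bicliques, whose node version appears in [Hoc98, Section 3.2.1]. Here $A$ and $B$ are any nonempty sets with all arcs from $A$ to $B$ present, and the arcs incident to $D$ are charged.

In Lemma 3.2, direct each edge of $H$ both ways, and add all arcs into $s$ and all arcs out of $t$. In the complement, give weight 1 to one orientation of each weighted edge, and to the arcs $(s,d)$ and $(d,t)$ for every dummy $d$. A solution of cost less than $2m$ keeps $s$ and $t$, and the added arcs force $s\in A$ and $t\in B$. The optimum is unchanged, so Theorem 1.1 holds for this problem. Theorem 1.2 holds as well: try all $s,t$, and in Lemma 2.1 use one hard arc for each arc of the complement.

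## 4. THE MATCHING ALGORITHM

Hochbaum's bound pays for every arc of the cut. With unit weights, we save one unit for each pair in a collection of disjoint pairs of cut arcs that share a bundle. The aim is to enforce almost $\sqrt{\mathrm{OPT}}$ such pairs simultaneously.

### 4.1. *Minimum Cuts as a Monotone System*

DEFINITION 1. A relation $R\subseteq[n]^2$ is *monotone* if $(a,b)\in R$, $a'\le a$, and $b'\ge b$ imply $(a',b')\in R$. A *monotone system* has variables $\xi_i\in D_i\subseteq[n]$ for $i\in[q]$, and a monotone constraint $(\xi_i,\xi_j)\in R_{ij}$ for each ordered pair $i\ne j$.

Let $P_1,\dots,P_q$ be a maximum family of arc-disjoint simple $s,t$ paths in a network. Every cut of minimum cardinality has exactly one arc on each path. For a vector $\xi$ of positions, let $Z(\xi)$ consist of the $\xi_i$th arc of $P_i$ for each $i$. The following encoding is standard; compare [HJL+23].

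LEMMA 4.1. *The vectors $\xi$ for which $Z(\xi)$ is a cut are the solutions of a monotone system, computable in polynomial time.*

*Proof.* Let the nodes of $P_i$ be $v_{i,0},\dots,v_{i,n_i}$, and call an arc *free* if it is on none of the paths. For all $i,j$, put $(a,b)\in R_{ij}$ if no path of free arcs, possibly of length zero, leads from $\{v_{i,h}:h<a\}$ to $\{v_{j,h}:h\ge b\}$. These relations are monotone. Let $D_i=\{a\in[n_i]:(a,a)\in R_{ii}\}$.

If $(\xi_i,\xi_j)\notin R_{ij}$, then a prefix of $P_i$, a free path, and a suffix of $P_j$ lead from $s$ to $t$ and avoid $Z(\xi)$.

Suppose instead that all constraints hold. Let $S$ be the set reachable by free arcs from the nodes $v_{i,h}$ with $h<\xi_i$. Then $s\in S$, and $S$ contains no $v_{j,h}$ with $h\ge\xi_j$. Hence $t\notin S$, and only arcs of $Z(\xi)$ leave $S$. ∎

### 4.2. *From Monotone Systems to Trees*

A *tree system* on $\xi_1,\dots,\xi_q$ has arbitrary domain restrictions, and arbitrary binary constraints on the edges of a tree with node set $[q]$.

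LEMMA 4.2. *The solution set of a monotone system is the union of the solution sets of at most $(2q^2(1+\log n))^{q}$ tree systems. These can be listed in polynomial time per system.*

The proof eliminates a variable by guessing its tightest bounds, as in Chan's treatment of step functions [Cha13]. That alone would leave the variable attached to two others. To attach it to only one, we cover its range by two windows whose length is a power of two, a device from range minimum queries [BF00].

*Proof.* We use induction on $q$, the case $q=1$ being immediate. By monotonicity, the binary constraints on $\xi_q$ can be written as

$$\lambda_i(\xi_i)\le\xi_q\le\mu_i(\xi_i)\qquad\text{for }i<q,\tag{2}$$

with nondecreasing functions $\lambda_i:[n]\to\{1,\dots,n+1\}$ and $\mu_i:[n]\to\{0,\dots,n\}$.

Branch over indices $l,u<q$ and a power of two $h\le n$. Add to the constraints on the first $q-1$ variables

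$$
\begin{aligned}
\lambda_i(\xi_i)&\le\lambda_l(\xi_l)&&\text{for }i<q,\\
\mu_u(\xi_u)&\le\mu_i(\xi_i)&&\text{for }i<q,\\
\lambda_l(\xi_l)+h-1&\le\mu_u(\xi_u).
\end{aligned}\tag{3}
$$

Each inequality compares two nondecreasing functions. It is a monotone relation if its two variables differ, and a domain restriction otherwise. Monotone relations are closed under intersection, so the first $q-1$ variables again form a monotone system.

Branch once more, replacing (2) by one of the two constraints

$$\lambda_l(\xi_l)\le\xi_q\le\lambda_l(\xi_l)+h-1,\qquad\quad \mu_u(\xi_u)-h+1\le\xi_q\le\mu_u(\xi_u).\tag{4}$$

Either one, together with (3), implies (2). Thus no branch has a new solution.

Conversely, take a solution $\xi$. Let $l$ and $u$ attain the largest lower bound $\lambda$ and the smallest upper bound $\mu$ in (2), and choose $h$ with $h\le\mu-\lambda+1<2h$. Then (3) holds, and the two windows in (4) cover all integers from $\lambda$ to $\mu$. So $\xi$ survives in some branch.

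There are at most $2q^2(1+\log n)$ branches. In each, apply induction to the first $q-1$ variables. Attach $q$ to each resulting tree as a leaf at $l$ or $u$, with domain $D_q$ and the chosen constraint (4). ∎

### 4.3. *Adding Pairs to a Tree*

For a tree $T$ and a set $M$ of pairs of its nodes, let $T+M$ be the graph obtained by adding the pairs as edges.

LEMMA 4.3. *Let $d\ge80$ be a multiple of 8, and let $\gamma=\log(d/8)/\log(36d^2)$. For every tree $T$ and every set $M$ of $r$ disjoint pairs of its nodes, there is $M'\subseteq M$ with $|M'|\ge(8/d)\,r^\gamma$ such that $T+M'$ has treewidth at most $5d+1$.*

Note that $\gamma$ tends to $1/2$ as $d$ grows.

*Proof.* We may assume that $r\ge1$ and that $T$ has maximum degree at most 3. For the latter, expand each node into a path and let one node of that path represent it in $M$. Contracting the paths afterward does not increase treewidth.

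For a node set $U$, let $\delta(U)$ be the set of tree edges with exactly one end in $U$, and let $\partial U$ be the set of their ends in $U$. Put $K=36d^2$. We prove the following by induction on $j$.

*Claim.* Suppose that $|\delta(U)|\le80$ and that $U$ contains at least $K^j$ pairs of $M$. Then there is a set $M'$ of at least $(d/8)^j$ of these pairs such that $T[U]+M'$ has a tree decomposition with bags of size at most $5d+2$, one of which contains $\partial U$.

The lemma follows by taking $U=V(T)$ and $j=\lfloor\log_Kr\rfloor$.

For $j=0$, take one pair. Add its two ends and $\partial U$ to all bags of a decomposition of the forest $T[U]$ with bags of size at most 2. The new bags have size at most 84.

Let $j\ge1$. Retain exactly $R=K^j$ pairs in $U$, mark their $2R$ ends, and put $\tau=R/d$.

*Partitioning $U$.* The forest $T[U]$ has at most 80 components. Root each at a node of degree at most 1 in that component, so that every node has at most two children. While some nonroot node has at least $\tau$ marks in its current subtree, detach the subtree of a lowest such node. This removes at most $2R/\tau=2d$ edges. It partitions $U$ into at most $3d$ connected *parts*, each with fewer than $2\tau$ marks. Moreover,

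$$\sum_{X\text{ a part}}|\delta(X)|\le80+4d\le5d.\tag{5}$$

*Selecting groups of pairs.* Group the retained pairs according to the set of one or two parts that contain their ends. There are at most $9d^2$ groups.

Discard every group that uses a part $X$ with $|\delta(X)|>40$. By (5) there are at most $d/8$ such parts, so at most $(d/8)\cdot2\tau=R/4$ pairs are lost. Also discard every group with fewer than $R/K$ pairs. This loses at most $9d^2R/K=R/4$ pairs.

At least $R/2$ pairs remain. Repeatedly select a remaining group, and remove it together with all groups that share a part with it. Each step removes at most $4\tau$ pairs, so we select $g\ge d/8$ groups.

Let $U_1,\dots,U_g$ be the unions of the parts of the selected groups. These sets are disjoint. Each satisfies $|\delta(U_i)|\le80$ and contains at least $K^{j-1}$ pairs. Apply induction to each, and let $M'$ be the union of the resulting sets of pairs. Then $|M'|\ge(d/8)^j$.

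*Building the decomposition.* The sets $U_i$ and the unused parts form a partition $\mathcal W$ of $U$. An unused part $X$ induces a tree, and we add $\partial X$ to every bag of its usual decomposition. By (5) these bags have size at most $5d+2$. Now every $W\in\mathcal W$ has a decomposition with a bag containing $\partial W$.

Join these bags to one new bag $\bigcup_{W\in\mathcal W}\partial W$. By (5) it has at most $5d$ nodes. It contains $\partial U$ and both ends of every edge between different members of $\mathcal W$, and it meets each $W$ in exactly $\partial W$. This is the required decomposition. ∎

### 4.4. *Proof of Theorem* 1.2

By Lemma 2.1 it suffices to treat $(\mathsf{BC}_p)$. Choose $d$ in Lemma 4.3 so that $\gamma>1/2-\varepsilon$. Choose $k_0\ge1$ so that $(8/d)k^\gamma\ge k^{1/2-\varepsilon}$ for all $k\ge k_0$.

*Solution method.* Remove the bundles of weight zero. Try all sets of fewer than $k_0$ bundles. This finds an optimum if $\mathrm{OPT}<k_0$, and an optimum meets the claimed bound.

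Next compute Hochbaum's solution, of cost $\Lambda$ with $\mathrm{OPT}\le\Lambda\le p\cdot\mathrm{OPT}$. Carry out the following steps for each $k$ with $k_0\le k\le\Lambda$, and return the cheapest feasible solution seen.

1. Replace each bundle $e$ by $\min\{c_e,pk+1\}$ parallel copies of weight 1. Replace each hard arc by $pk+1$ parallel one-arc bundles of weight 1. A source set of cost at most $pk$ in either instance has the same cost in the other.
2. Apply Theorem 2.4 with $\ell=pk$. For each enlarged network, find a maximum family of $q$ arc-disjoint paths. Continue only if $1\le q\le pk$.
3. Form the monotone system of Lemma 4.1, and list the tree systems of Lemma 4.2.
4. For each tree system, with tree $T$, try every matching $M'$ on $[q]$ for which $T+M'$ has treewidth at most $5d+1$. For each $\{i,j\}\in M'$, add the constraint that the arcs chosen on $P_i$ and $P_j$ lie in a common bundle. Solve the resulting system.
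5. For each solution $\xi$ obtained, record the set of nodes reachable from $s$ in the network of Step 1 without using $Z(\xi)$.

*The guarantee.* Every $\xi$ found in Step 4 solves the monotone system. Hence $Z(\xi)$ meets every $s,t$ path of the enlarged network, and so of the network of Step 1. Its $q$ arcs meet at most $q-|M'|$ bundles.

Consider the round $k=\mathrm{OPT}$. The arcs leaving an optimal source set contain an inclusion-minimal cut $Z$ that meets at most $k$ bundles. Let $r\le k$ be the number of bundles with at least two arcs in $Z$. Then

$$|Z|\le k+(p-1)r\le pk.$$

In one of the enlarged networks $Z$ has minimum cardinality. There $q=|Z|$ and $Z=Z(\xi^*)$ for some $\xi^*$, and $\xi^*$ solves one of the tree systems. Let $T$ be its tree.

Choose two arcs of $Z$ from each of the $r$ bundles. The indices of their paths form $r$ disjoint pairs of nodes of $T$. Lemma 4.3 selects a matching $M'$ from these pairs, and Step 4 tries it. The resulting system is satisfiable, because $\xi^*$ satisfies it. The algorithm therefore records a solution of cost at most

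$$k+(p-1)r-\frac8d\,r^\gamma\ \le\ pk-\frac8d\,k^\gamma\ \le\ pk-k^{1/2-\varepsilon}.$$

The first inequality holds because its left side is nondecreasing in the integer $r\ge0$. By Step 1, this solution is feasible and has the same cost in the original instance.

*Complexity.* Step 2 takes time $2^{O(k^5)}n^{O(1)}$. Since $(1+\log n)^q\le(2q)^{O(q)}n$, each enlarged network yields at most $(2q)^{O(q)}n$ tree systems. For each of them there are at most $q^q$ matchings, and finding a tree decomposition takes time $(2q)^{O(q)}$. Each system in Step 4 is solved in time $n^{O(d)}$ times a polynomial in $q$. As $q\le pk\le p^2\,\mathrm{OPT}$, the total is $2^{O(\mathrm{OPT}^5)}n^{O(1)}$. ∎

## 5. THE OTHER CLIQUE AND BICLIQUE PROBLEMS

Parts (i) and (iii) of Theorem 1.1 single out one formulation of [Hoc98]. The following observation extends Bar-Yehuda's reduction, reported in the epilogue of that paper.

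LEMMA 5.1. *Edge deletion to a clique, bipartite edge biclique, and the node and edge biclique problems with the independence requirement (with or without anchors) have polynomial time $(2-\Omega(1/\sqrt{\log n}))$-approximations. They can also be solved exactly in time $2^{\mathrm{OPT}}n^{O(1)}$.*

*Proof.* When independence is required, fix $s$ and $t$, trying all edges if they are not given. A node can then join at most one side, namely $N(t)\setminus N(s)$ or $N(s)\setminus N(t)$. Delete the nodes that can join neither.

In each problem, a set of retained nodes is now feasible exactly when it has no conflicting pair, that is, no pair with the wrong adjacency. The node problem is therefore weighted vertex cover. For the edge problems, form a graph whose vertices are the edges of $G$. Join two of them if an end of one conflicts with an end of the other, allowing loops. A set of edges can be retained exactly when it is independent in this graph, so we again obtain weighted vertex cover.

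Apply [Kar09], removing weights by the usual scaling and copying of vertices. For the exact algorithm, take all vertices of weight zero and branch on an uncovered edge. ∎

## EPILOGUE

Two questions remain open. First, the algorithm of Theorem 1.2 is polynomial when $\mathrm{OPT}=O((\log n)^{1/5})$, but we do not know whether its guarantee is attainable in polynomial time on all instances. The threshold is established only for time $f(\mathrm{OPT})\,n^{O(1)}$.

Second, our reduction does not apply to undirected edge biclique without anchors, since an inner junction of a path $Q(b,v,a)$ can be separated by deleting two links. Hochbaum approximates that problem by approximating every anchored instance. Theorem 1.1 limits the guarantee available for this subroutine, but an algorithm that exploits the free choice of $s$ and $t$ might do better.
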